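# Sharp lower bounds for log-density derivatives in Gaussian scale-space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the $m$th derivative of the logarithm of a Gaussian-smoothed bounded density can be estimated where the density is small. Suppose that the density is at least $\kappa\to0$ on the interval of interest and that the finest bandwidth is $h\to0$. Under two growth conditions, the minimax size of the largest standardized error is $\{\log(1/\kappa)\}^{m/2}\{\log(1/h)\}^{1/2}$ times a constant that we identify. With no lower bound on the density and all bandwidths in $[1/n,1]$, its order is $(\log n)^{(m+1)/2}$. We also find the minimax order under $L^r$ loss, $2\le r<\infty$, for small bandwidths.

*Keywords:* Exact constant; Log-density estimation; Minimax lower bound; Scale-space; SiZer

## 1. Introduction

The tails and valleys of a density are often examined on the logarithmic scale. Local likelihood (Hjort and Jones, 1996; Loader, 1996) estimates the log-density and its derivatives directly, and Strähl et al. (2020) compare it with related methods at points where the density is positive.

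SiZer (Chaudhuri and Marron, 1999, 2000) draws inferences about the smoothed density $f_h$ at many bandwidths $h$ at once. Huh and Park (2015) adapted it to $g_h=\log f_h$. Their intervals for $g_h'(x)$ use the standard deviation $\{4\sqrt\pi\,nh^3f(x)\}^{-1/2}$. Their limit theorems concern a fixed compact range of bandwidths and a fixed density that is bounded away from zero on an interval, which is their assumption (A.2). The formula already widens the intervals where the density is low, so one might hope that this accuracy persists when the assumption is relaxed.

Several related questions have been studied. They include weighted uniform bounds for kernel density estimators (Giné et al., 2004), bounds that are uniform in the bandwidth (Einmahl and Mason, 2005), and exact minimax constants in the supremum norm (Korostelev, 1993; Korostelev and Nussbaum, 1999). The closest work concerns estimation of $g_h'$ under the squared $L^2(f_h)$ loss. Dou et al. (2024) obtained the minimax rate $1/(nh^3)$, over a range of bandwidths, for Hölder densities bounded away from zero on their support. Wibisono et al. (2024) and Zhang et al. (2024) attained this rate up to logarithmic factors for sub-Gaussian classes with no such bound. To our knowledge, sharp results for densities that may be small are not available for higher derivatives or stronger losses.

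We show that the hoped-for accuracy is impossible. For the Gaussian kernel and bounded densities, every estimator of $g_h^{(m)}$ loses a power of the logarithm of the reciprocal density level. Under the growth conditions of Section 3, the power is $m/2$ in the supremum norm and $m/2-1/r$ in $L^r$, $r\ge2$. It vanishes only in the previously studied case $m=1$, $r=2$. All our lower bounds are attained, the first one with its exact constant.

Section 2 introduces the estimators and the example behind the lower bounds. Section 3 states and proves the results, and the Appendix proves two auxiliary inequalities.

## 2. Log-density estimation in scale-space

Section 2.1 defines the estimation problem and Section 2.2 constructs the least favorable densities.

### 2.1. Estimators and standardized errors

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R$, and let $\phi$ be the standard normal density. Put
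$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^n\phi\Big(\frac{X_i-x}h\Big),\qquad f_h=E\hat f_h,\qquad g_h=\log f_h .$$
Fix an integer $m\ge1$, a constant $B\ge1$ and $I=[0,1]$. Let $\mathcal F(\kappa)$ be the class of densities with $f\le B$ on $\mathbb R$ and $f\ge\kappa$ on $I$. The standardized error of an estimator $T(x,h)$ of $g_h^{(m)}(x)$ is
$$D_T(x,h)=\{nh^{2m+1}f_h(x)\}^{1/2}\{T(x,h)-g_h^{(m)}(x)\}.$$
For $m=1$ this is the standardization of Huh and Park, up to a constant and with $f_h$ in place of $f$.

Our upper bounds use the $m$th derivative of
$$\hat g_{h,\lambda}=\log\{\hat f_h+\lambda/(nh)\},\qquad\lambda\ge0,$$
and we write $D_\lambda$ for its standardized error. Keeping a density estimate away from zero is a standard device (Jiang and Zhang, 2009). The estimator $\hat g_{h,0}'$ is the local linear likelihood slope used by Huh and Park, when the integral in the likelihood is taken over the support $\mathbb R$ rather than over $[0,1]$.

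For a random variable $U$, write $M_U(t)=Ee^{tU}$. The exact constant involves
$$c_m=\sup_{|U|\le1}\ \{P(U=0)\}^{1/2}\,\big|(1/M_U)^{(m)}(0)\big|. \tag{2.1}$$
The derivative in (2.1) is a polynomial in the moments of $U$, so $c_m<\infty$. Rounding $U$ to a fine grid containing $0$ shows that finitely supported laws suffice. For a nondegenerate Bernoulli law, $1/M_U$ is not a polynomial, and an exponential tilt then shows that $c_m>0$.

For $m=1$ and $m=2$ the derivatives are $-EU$ and $2(EU)^2-EU^2$. Both are at most $1-P(U=0)$ in absolute value. Equality holds for laws on $\{0,1\}$ and for symmetric laws on $\{-1,0,1\}$, respectively. Hence
$$c_1=c_2=\max_{0\le w\le1}\sqrt w\,(1-w)=\frac2{3\sqrt3}.$$

### 2.2. An example

Given sequences $h_n\in(0,1]$ and $\kappa_n\ge0$, define
$$\eta=\max\{\kappa_n,1/(nh_n)\},\qquad L=\log(1/\eta),\qquad\ell=\log(1/h_n).$$
In this example $h=h_n$. Fix $\rho\in(0,1)$ and a variable $U$ with values $u_0=0,u_1,\dots,u_k\in[-1,1]$ and positive probabilities $w_0,\dots,w_k$. Put
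$$R=(2\rho L)^{1/2},\qquad\mathcal Z=\{1,\,1+3R,\,1+6R,\dots\}\cap[1,\,1/h-1].$$
Let $b(y)=R^2b_0(R^2y)$, where $b_0$ is a fixed $C^\infty$ density supported in $[-1,1]$. Let $f_*\le1/2$ be a fixed $C^\infty$ density with compact support in $[3,\infty)$. For $0<\varepsilon<1$, and for $\omega\in\{-1,1\}^{\mathcal Z}$ or $\omega=0$, set
$$v_\omega(x)=f_*(x)+10\eta\phi(x)+\eta R\sum_{z\in\mathcal Z}\Big\{\varepsilon\omega_zw_0\,b\Big(\frac xh-z\Big)+\sum_{i=0}^kw_ie^{R^2u_i^2/2}\,b\Big(\frac xh-z-Ru_i\Big)\Big\}, \tag{2.2}$$
and let $f_\omega=v_\omega/\int v_\omega$.

Each site $hz$ carries a light central bump, whose expected count is about
$$\nu=nh\eta Rw_0 .$$
Much heavier bumps lie at distances of order $Rh$, and their Gaussian tails compete with the light bump at $hz$. As a result, $g_h$ bends over a length $h/R$ rather than $h$, as in the shock layers of Hopf (1950). The shape of the bend depends on the poorly known mass of the light bump.

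## 3. Asymptotic results

We use the following conditions as $n\to\infty$.

(B.1) $\eta\to0$ and $h_n^2L\le1$.

(B.2) $nh_n\kappa_n/\ell\to\infty$ and $\log L=o(\ell)$.

Both hold if $h_n=n^{-a}$ and $\kappa_n=n^{-a'}$ with $a,a'>0$ and $a+a'<1$. Condition (B.1) implies $h_n\to0$ and allows $\kappa_n=0$. Under both conditions, $L=\log(1/\kappa_n)$ for large $n$. Positive constants $c$ and $C$ may change from line to line, but they do not depend on $n$, $f$, $x$ or $h$.

We first express the errors through cumulants, as in Tweedie's formula (Efron, 2011). For fixed $(x,h)$ put
$$Y_i=\frac{X_i-x}h,\qquad S_j=\sum_{i=1}^nY_i^j\phi(Y_i),\qquad N=ES_0=nhf_h(x),\qquad\bar N=N+\lambda .$$
With $\Phi$ the standard normal law, define the probability measures
$$Q(dy)=\frac{\phi(y)f(x+hy)}{f_h(x)}\,dy,\qquad\bar Q=\frac{NQ+\lambda\Phi}{\bar N},\qquad\hat Q=\frac{\sum_i\phi(Y_i)\delta_{Y_i}+\lambda\Phi}{S_0+\lambda}.$$
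We write $Q\psi=\int\psi\,dQ$, and $k_m(Q)$ denotes the $m$th cumulant of $Q$. For $a_0>0$ let
$$G(a_0,\dots,a_m)=\frac{d^m}{dt^m}\log\sum_{j=0}^m\frac{a_jt^j}{j!}\,\bigg|_{t=0}.$$

**Lemma 1.** *For $R>0$ and $0\le j\le m$, let $\mu_j=R^{-j}\bar Qy^j$ and $\xi_j=R^{-j}(S_j-ES_j)/\bar N$. Then*
$$D_\lambda=N^{1/2}\{k_m(\hat Q)-k_m(Q)\},\qquad k_m(\hat Q)-k_m(\bar Q)=R^m\{G(\mu+\xi)-G(\mu)\}. \tag{3.1}$$
*If a random variable $Y$ has a density bounded by $A\phi$, then for $y>0$ and real $j\ge0$,*
$$P(|Y|>y)\le Ae^{-y^2/2},\qquad E|Y|^j\le C_j\{\log(eA)\}^{j/2}. \tag{3.2}$$

**Proof.** Since $f_h(x+ht)=f_h(x)e^{-t^2/2}Qe^{ty}$, we have $h^mg_h^{(m)}(x)=k_m(Q)-1_{\{m=2\}}$. The same identity links $\hat g_{h,\lambda}$ to $\hat Q$, which gives the first formula in (3.1). The vector $\mu+\xi$ is proportional to $(R^{-j}\hat Qy^j)_{j=0}^m$, and $G$ is unchanged when its argument is multiplied by a positive constant. This gives the second formula. For (3.2), integrate the normal tail bound, splitting the integral at $\{2\log(eA)\}^{1/2}$. ∎

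The next lemma describes the example. We write $g_{h,\omega}$ for the function $g_h$ that belongs to $f_\omega$.

**Lemma 2.** *Assume (B.1) and $\varepsilon\to0$. For large $n$, every $f_\omega$ is a positive $C^\infty$ member of $\mathcal F(\kappa_n)$, and $|\mathcal Z|\ge1/(6hR)$. At $x=h(z+t/R)$, uniformly in $\omega$, $z\in\mathcal Z$ and $t\in[-1/2,1/2]$,*
$$N=\frac{\nu\phi(0)M_U(t)}{w_0}\{1+o(1)\},\qquad h^m\{g_{h,\omega}^{(m)}(x)-g_{h,0}^{(m)}(x)\}=\varepsilon w_0R^m\{\omega_z(1/M_U)^{(m)}(t)+o(1)\}.$$

**Proof.** We have $e^{R^2/2}=\eta^{-\rho}$ and $hR\le\sqrt2$. The last term of (2.2) is therefore $O(\eta^{1-\rho}R^3)=o(1)$ and is supported in a fixed bounded interval. Hence $1\le\int v_\omega\to1$. Since $10\phi\ge2$ on $I$, we get $f_\omega\le1$ on $\mathbb R$ and $f_\omega\ge\eta$ on $I$. Also $|\mathcal Z|\ge(1/h-2)/(3R)\ge1/(6hR)$.

For complex $t$ with $|t|\le1$, define
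$$Z_\omega(t)=\frac1{\eta R\phi(0)}\int\phi(z+t/R-y)\,v_\omega(hy)\,dy .$$
The $i$th bump attached to $z$ contributes to $Z_0(t)$ the amount
$$w_i\int\exp\{u_it-Ru_is-(t/R-s)^2/2\}\,b(s)\,ds=w_ie^{u_it}+o(1),$$
because $|s|\le R^{-2}$. The bumps attached to the other sites contribute at most
$$C\sum_{j\ge1}\exp\big[R^2/2-\{(3j-1)R-2\}^2/2\big]=o(1).$$
The term $10\eta\phi$ contributes $O(1/R)$, and $f_*$ contributes $O(e^{-2/h^2}/\eta)=O(\eta)$. Thus $Z_0=M_U+o(1)$, and in the same way $Z_\omega-Z_0=\varepsilon w_0\{\omega_z+o(1)\}$.

On the unit disc, $\operatorname{Re}M_U\ge e^{-1}\cos1>0$. Hence
$$\log(Z_\omega/Z_0)=\varepsilon w_0\{\omega_z/M_U+o(1)\}$$
uniformly there. Cauchy's formula allows us to differentiate this relation $m$ times on $|t|\le1/2$, which gives the second assertion. The first follows from $N=nh\eta R\phi(0)Z_\omega(t)/\int v_\omega$. ∎

We now give the three main results. Theorem 1 finds the exact minimax error over a scale-space surface. Theorem 2 removes the lower bound on the density, and Theorem 3 treats integrated losses.

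**Theorem 1.** *Assume (B.1) and (B.2), and put*
$$q_n=c_m(2/\pi)^{1/4}\{2\log(1/\kappa_n)\}^{m/2}\{\log(1/h_n)\}^{1/2}.$$
*For every $\delta\in(0,1)$, with the infimum taken over all estimators,*
$$\inf_T\sup_{f\in\mathcal F(\kappa_n)}P\Big(\sup_{x\in I}|D_T(x,h_n)|>(1-\delta)q_n\Big)\to1, \tag{3.3}$$
$$\sup_{f\in\mathcal F(\kappa_n)}P\Big(\sup_{x\in I,\ h_n\le h\le1}|D_0(x,h)|>(1+\delta)q_n\Big)\to0. \tag{3.4}$$

**Proof.** First, we prove (3.3) by reducing it to the recovery of many signs, a method due to Korostelev (1993). Choose $\rho$ with $\rho^{2+m/2}>1-\delta$. Choose a finitely supported $U$ for which $\gamma=(1/M_U)^{(m)}(0)$ satisfies $\sqrt{w_0}\,|\gamma|\ge\rho c_m$. In (2.2) take $\varepsilon^2=2\rho^2\ell/\nu$, which tends to zero by (B.2).

Given $T$, estimate $\omega_z$ by the sign of $\gamma\{T(hz,h)-g_{h,0}^{(m)}(hz)\}$. If this sign is wrong, Lemma 2 gives
$$|D_T(hz,h)|\ge\{1+o(1)\}\{\nu\phi(0)/w_0\}^{1/2}\varepsilon w_0R^m|\gamma|\ge\{1+o(1)\}\rho^{2+m/2}q_n .$$
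It therefore suffices to show that, when $\omega$ is uniform on $\{-1,1\}^{\mathcal Z}$, the best probability of recovering $\omega$ tends to zero.

Consider a Poisson process with intensity $(n/\rho)v_\omega$. It has at least $n$ points with probability tending to one, and given their number, its points form a sample from $f_\omega$. The process can be simulated, without knowing $\omega$, from the numbers of points that come from the central bumps. These are independent Poisson variables with means $\nu'(1+\varepsilon\omega_z)$, where $\nu'=\nu/\rho$. The recovery probability is thus at most $(1-e_n)^{|\mathcal Z|}+o(1)$, where
$$e_n=\tfrac12\sum_{j\ge0}\min\{P_+(j),P_-(j)\}$$
and $P_\pm$ are the Poisson laws with means $\nu'(1\pm\varepsilon)$.

Write $\min(P_+,P_-)=(P_+P_-)^{1/2}\exp\{-|\log(P_+/P_-)|/2\}$, and let $J$ be Poisson with mean $\nu'\sqrt{1-\varepsilon^2}$. By Jensen's inequality,
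$$2e_n\ge\exp\big\{-\nu'(1-\sqrt{1-\varepsilon^2})-E|J\operatorname{artanh}\varepsilon-\nu'\varepsilon|\big\}.$$
The expectation is $O(\nu'\varepsilon^3+\varepsilon\sqrt{\nu'})=o(\ell)$, and $\nu'\varepsilon^2/2=\rho\ell$. So $e_n\ge e^{-\{\rho+o(1)\}\ell}$, while $|\mathcal Z|\ge e^{\{1-o(1)\}\ell}$ by (B.2). Hence $|\mathcal Z|e_n\to\infty$, and (3.3) follows.

Second, we prove (3.4). Take $\lambda=0$ and $R=(2L)^{1/2}$ in Lemma 1, so that $\bar Q=Q$. For $x\in I$ and $h_n\le h\le1$ we have $f_h(x)\ge\kappa_n/3$. Hence $N/\ell\to\infty$ uniformly, and $Q$ has a density bounded by $(3B/\kappa_n)\phi$. By (3.2), the vector $\mu$ is bounded.

Let $W_j=N^{-1/2}(S_j-ES_j)$. Then
$$\operatorname{Var}W_j\le Q\{y^{2j}\phi(y)\}\le C. \tag{3.5}$$
By Lemma 3 in the Appendix, $\sup_{x,h}|W_j|\le C\sqrt\ell$ for all $j\le m$, with probability tending to one uniformly in $f$. On this event $\xi_j=R^{-j}N^{-1/2}W_j\to0$ uniformly. With $G_0=\partial G/\partial a_0$, a Taylor expansion in (3.1) gives
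$$D_0=R^m\big\{G_0(\mu)W_0+O(\sqrt\ell/R)+O(\ell/\sqrt N)\big\}=R^m\{G_0(\mu)W_0+o(\sqrt\ell)\}. \tag{3.6}$$

We claim that
$$\limsup_{n\to\infty}\ \sup_{f,x,h}\ G_0(\mu)^2\,Q\phi\le\phi(0)c_m^2. \tag{3.7}$$
Take any sequence of triples $(f,x,h)$, and let $Y$ have law $Q$. By (3.2), all moments of $Y/R$ are bounded, and $P(|Y|>aR)\to0$ for each $a>1$. Along a subsequence, $Y/R$ therefore converges in law and in all moments to some $U$ with $|U|\le1$. Then $G_0(\mu)\to(1/M_U)^{(m)}(0)$. For every $a>0$,
$$\limsup Q\phi\le\phi(0)\limsup P(|Y|\le aR)\le\phi(0)P(|U|\le a).$$
Letting $a\downarrow0$ and using (2.1) proves (3.7).

By (3.5) and (3.7), Lemma 3 applies to $G_0(\mu)W_0$ with any $v>\phi(0)c_m^2$. Since $R^m\{2\phi(0)c_m^2\ell\}^{1/2}=q_n$, (3.6) yields (3.4). ∎

For $m=1$, consider a band $T\pm q\{4\sqrt\pi\,nh^3f_h(x)\}^{-1/2}$ with a nonrandom multiplier $q$. Whatever its center, it can have a fixed positive simultaneous coverage over $\mathcal F(\kappa_n)$ only if
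$$q^2\ge\{1-o(1)\}\,\frac{16\sqrt2}{27}\log(1/\kappa_n)\cdot2\log(1/h_n).$$
The local linear slope attains this bound asymptotically. The last factor is the usual multiplicity correction. The factor before it comes from taking logarithms. Indeed, $\{nh^{2m+1}/f_h\}^{1/2}(\hat f_h^{(m)}-f_h^{(m)})$ is a fixed linear combination of the $W_j$, so its supremum is only $O_P(\sqrt\ell)$. These statements concern coverage of the derivatives' values, and we make no claim about errors in their signs.

**Theorem 2.** *There are positive constants $c$, $C$ and $K$, depending only on $m$ and $B$, such that for $H=[1/n,1]$ and $\lambda=K\log n$,*
$$\inf_T\sup_{f\in\mathcal F(0)}P\Big(\sup_{I\times H}|D_T|>c(\log n)^{(m+1)/2}\Big)\to1,$$
$$\sup_{f\in\mathcal F(0)}P\Big(\sup_{I\times H}|D_\lambda|>C(\log n)^{(m+1)/2}\Big)\to0 .$$

**Proof.** The first assertion follows from (3.3) with $\kappa_n=n^{-1/2}$ and $h_n=n^{-a}$, for any fixed $a\in(0,1/2)$.

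For the second, $S_j$ has bounded summands and variance at most $CN$. Both $S_j$ and $ES_j$ have Lipschitz constant $O(n^2)$ on $I\times H$. Apply Bernstein's inequality on a grid of mesh $n^{-3}$. With probability $1-O(1/n)$, uniformly in $f$,
$$|S_j-ES_j|\le C_1\{(N\log n)^{1/2}+\log n\}\quad\text{on }I\times H,\quad0\le j\le m,$$
where $C_1\ge1$ depends only on $m$.

Take $K=16C_1^2$ and $R=(\log n)^{1/2}$. On this event, $|\xi_j|\le2C_1(\log n/\bar N)^{1/2}\le1/2$. The density of $\bar Q$ is at most $(Bn+1)\phi$, so $\mu$ is bounded by (3.2). Since $\mu_0=1$, (3.1) gives
$$N^{1/2}|k_m(\hat Q)-k_m(\bar Q)|\le CR^{m+1}.$$

It remains to bound $N^{1/2}|k_m(\bar Q)-k_m(Q)|$. The density of $Q$ is at most $(Bn/N)\phi$. If $N\ge\lambda$, the moments of $y/R$ under $Q$ and $\bar Q$ are bounded and differ by $O(\lambda/N)$. The quantity is then at most $CR^m\lambda/\sqrt N\le CR^{m+1}$. If $N<\lambda$, (3.2) bounds it by
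$$C\sqrt N\big[R^m+\{\log(eBn/N)\}^{m/2}\big]\le CR^{m+1}.\qquad∎$$

**Theorem 3.** *Assume (B.1), and let $2\le r<\infty$. For large $n$,*
$$cL^{m/2-1/r}\le\inf_T\sup_{f\in\mathcal F(\kappa_n)}\Big\{E\int_I|D_T(x,h_n)|^r\,dx\Big\}^{1/r}\le CL^{m/2-1/r},$$
*where $c$ and $C$ depend only on $m$, $r$ and $B$. The estimator with $\lambda=1$ attains the upper bound.*

**Proof.** Write $h=h_n$. First, we prove the lower bound by Assouad's method (Tsybakov, 2009). In (2.2) take $\rho=1/2$ and $\varepsilon^2=1/(8\nu)$. Since $\nu\ge Rw_0$, we have $\varepsilon\to0$. Choose $U$ and $t_0\in(0,1/2]$ such that $(1/M_U)^{(m)}$ has no zero in $[-t_0,t_0]$.

If $\omega$ and $\omega'$ differ only at $z$, then
$$\int(\sqrt{v_\omega}-\sqrt{v_{\omega'}})^2\le\frac\nu n(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon})^2\le\frac1{4n}.$$
The function $\sqrt{f_\omega}$ is the projection of $\sqrt{v_\omega}$ onto the unit ball of $L^2$, so the same bound holds for $f_\omega$ and $f_{\omega'}$. Squared Hellinger distance is subadditive over products. The two laws of the sample are therefore within total variation distance $1/2$.

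Let $x=h(z+t/R)$ with $|t|\le t_0$. By Lemma 2, every value of $T(x,h)$ has a standardized error of size at least $cR^m$ under one of the two densities. Hence
$$E_\omega|D_T(x,h)|^r+E_{\omega'}|D_T(x,h)|^r\ge cR^{mr}.$$
As $z$ varies, these points $x$ fill $|\mathcal Z|$ disjoint subintervals of $I$, each of length $2t_0h/R$. Integrating and averaging over $\omega$ shows that the largest value of $E\int_I|D_T|^r$ is at least
$$c|\mathcal Z|(h/R)R^{mr}\ge cL^{mr/2-1}.$$

Second, take $\lambda=1$ and $a=mr$. Lemma 4 in the Appendix gives $E|D_1|^r\le CV(x)$, where $V(x)=\bar Q|y-\bar Qy|^a$. The density of $\bar Q$ is at most $C\phi/\eta$, so (3.2) gives $\bar Q|y|^j\le C_jL^{j/2}$. This yields only $V\le CL^{a/2}$ pointwise, but integration gains a factor $L$.

To see this, let $\psi(y)=|y|^{a-2}y$. The inequality $\{\psi(y)-\psi(y')\}(y-y')\ge2^{2-a}|y-y'|^a$ and Jensen's inequality give
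$$2^{1-a}V(x)\le\operatorname{Cov}_{\bar Q}\{\psi(y),y\}=h\,\frac{\partial}{\partial x}\bar Q\psi+\bar Q\psi'.$$
The equality holds because $\bar Q$ is the law of $y=(u-x)/h$ when $u$ has density proportional to $\phi(y)\{f(u)+1/(nh)\}$. Integrating over $I$ and using $h^2L\le1$, we obtain
$$\int_IV(x)\,dx\le C\{hL^{(a-1)/2}+L^{(a-2)/2}\}\le CL^{a/2-1}.\qquad∎$$

In particular, take $\kappa_n=0$ and $r=2$. Under (B.1), the minimax value of $E\int_I(T-g_h^{(m)})^2f_h$ at $h=h_n$ has order
$$\frac{\{\log(nh)\}^{m-1}}{nh^{2m+1}}.$$

Smoothness of $f$ does not remove these logarithms. Let $\beta\ge1$ be an integer, suppose that $\eta\le h_n^{3\beta}$, and take $\rho=1/2$. The first $\beta$ derivatives of the last term of (2.2) are then $O(\eta^{1/2}R^{3+2\beta}h_n^{-\beta})=o(1)$. In this range, the lower bounds in Theorems 1 and 3 keep their orders when $\beta$ derivatives of $f$ are bounded by a sufficiently large constant. The same is true of Theorem 2, on taking $a=1/(6\beta)$ in its proof.

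## Appendix

The first inequality controls the supremum in Theorem 1, and uses the notation from the proof of (3.4).

**Lemma 3.** *Assume (B.1) and (B.2). Let $\Xi=A(\mu)W_j$, where the polynomial $A$ and the index $j$ are fixed. Suppose that, for a constant $v>0$ and all large $n$, $\operatorname{Var}\Xi\le v$ on $I\times[h_n,1]$ for every $f\in\mathcal F(\kappa_n)$. Then for each $s>1$,*
$$\sup_{f\in\mathcal F(\kappa_n)}P\Big(\sup_{I\times[h_n,1]}|\Xi|>s\sqrt{2v\ell}\Big)\to0 .$$

**Proof.** The variable $\Xi$ is a sum of independent centered terms bounded by $C/\sqrt N$. From $e^y\le1+y+y^2e^{|y|}/2$ we get
$$Ee^{\theta\Xi}\le\exp\big\{\tfrac12\theta^2v\,e^{C|\theta|/\sqrt N}\big\}. \tag{A}$$
The same argument and (3.5) show that each $W_i$ has bounded moments of every order.

Direct differentiation gives
$$h\,\partial_xS_i=S_{i+1}-iS_{i-1},\qquad h\,\partial_hS_i=S_{i+2}-iS_i,$$
and the expectations satisfy the same identities. So $h\partial_x\Xi$, $h\partial_h\Xi$ and $h^2\partial_x\partial_h\Xi$ are finite linear combinations of the $W_i$. Their coefficients are polynomials in $1/R$ and the moments of $Q$, and are $O(R^C)$ by (3.2).

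Divide $[h_n,1]$ into $\lceil\ell\rceil$ intervals of equal logarithmic length. For an interval with left endpoint $h'$, divide $I$ into $\lceil1/h'\rceil$ equal parts. This produces $O(e^\ell)$ rectangles. Map each one affinely onto the unit square, where every smooth function $u$ satisfies
$$\sup|u|\le\iint\big(|u|+|\partial_1u|+|\partial_2u|+|\partial_1\partial_2u|\big).$$
Apply this to $u=e^{\theta\Xi}$ with $\theta=\pm(2\ell/v)^{1/2}$. Hölder's inequality with exponent $s$, (A) and (B.2) give, on each rectangle,
$$E\sup u\le C(R\ell)^C\sup_{x,h}(Eu^s)^{1/s}\le e^{\{s+o(1)\}\ell}.$$
By Markov's inequality and a union bound, the probability in the lemma is at most $e^{\{1+s-2s+o(1)\}\ell}$, which tends to zero. ∎

The second inequality holds however small the local sample size $N$ may be.

**Lemma 4.** *For $\lambda=1$ and $r\ge2$, we have $E|D_1|^r\le C\,\bar Q|y-\bar Qy|^{mr}$, where $C$ depends only on $m$ and $r$.*

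**Proof.** We first show that for a polynomial $\psi$, a number $a\ge r$ and $Q'\in\{Q,\hat Q\}$,
$$N^{r/2}E|Q'\psi-\bar Q\psi|^a\le C_a\,\bar Q|\psi|^a. \tag{A$'$}$$
After centering $\psi$, we may assume that $\bar Q\psi=0$.

Let $Q'=Q$. If $N<1$, then $|Q\psi|^a\le Q|\psi|^a\le(2/N)\bar Q|\psi|^a$. If $N\ge1$, then $Q\psi=-\Phi\psi/N$, so $|Q\psi|^a\le N^{-a}\bar N\bar Q|\psi|^a$. Both bounds imply (A$'$).

Let $Q'=\hat Q$. The variable $\Sigma=\sum_i\phi(Y_i)\psi(Y_i)+\Phi\psi$ has mean zero, and $\hat Q\psi=\Sigma/(S_0+1)$. Rosenthal's (1970) inequality states that, for independent centered variables $\zeta_i$ and $a\ge2$,
$$E\Big|\sum\zeta_i\Big|^a\le C_a\Big\{\Big(\sum E\zeta_i^2\Big)^{a/2}+\sum E|\zeta_i|^a\Big\}.$$
Since $\phi\le1\le\bar N$, it gives $E|\Sigma|^a\le C\bar N^{a/2}\bar Q|\psi|^a$. The event $\{S_0+1\ge\bar N/4\}$ thus contributes at most $C\bar N^{-a/2}\bar Q|\psi|^a$ to $E|\hat Q\psi|^a$.

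On the complementary event, use Jensen's inequality in the form
$$|\hat Q\psi|^a\le\sum_i\phi(Y_i)|\psi(Y_i)|^a+\Phi|\psi|^a .$$
For each $i$, that event is contained in $\{\sum_{j\ne i}\phi(Y_j)<\bar N/4-1\}$, which is independent of $Y_i$. The last sum has terms in $[0,1]$ and mean at least $\bar N-2$. By Chernoff's bound, this event has probability at most $Ce^{-c\bar N}$. The contribution to $E|\hat Q\psi|^a$ is therefore at most $C\bar Ne^{-c\bar N}\bar Q|\psi|^a$, and (A$'$) follows.

Now put $\psi_j=(y-\bar Qy)^j$, $\Delta_j=Q'\psi_j-\bar Q\psi_j$ and $V=\bar Q|\psi_1|^{mr}$. By the moment–cumulant formula, $k_m(Q')-k_m(\bar Q)$ is a fixed linear combination of products of factors $\Delta_j$ and $\bar Q\psi_j$. In each product the indices sum to $m$, and at least one factor is a $\Delta_j$.

Suppose that the $\Delta$ factors of a product have indices $j_1,\dots,j_k$ with sum $d$. Hölder's inequality and (A$'$) give
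$$N^{r/2}E\prod_i|\Delta_{j_i}|^r\le\prod_i\big(N^{r/2}E|\Delta_{j_i}|^{dr/j_i}\big)^{j_i/d}\le C\,\bar Q|\psi_1|^{dr}\le CV^{d/m}.$$
The product of the remaining factors, raised in absolute value to the power $r$, is at most $V^{1-d/m}$. Hence $N^{r/2}E|k_m(Q')-k_m(\bar Q)|^r\le CV$ for both choices of $Q'$, and (3.1) completes the proof. ∎
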